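# Global Convergence of Policy Gradient Methods with Linear Features Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no algorithm can tell, from the rewards, the features and the learning rate, whether a policy gradient (PG) method with a log-linear policy converges globally.

**First**, for Softmax PG on finite-arm bandits with a $\beta$-smooth objective, the question is **(i)** coNP-hard for learning rates $\eta\le 2/\beta$, and **(ii)** undecidable for learning rates $\eta\le(2+\delta)/\beta$, for every $\delta>0$.

**Second**, for the least squares form of natural policy gradient (NPG), which has a simple exact criterion on bandits, the question is undecidable on two-step Markov decision processes (MDPs). This holds for every learning rate, and even when one linear score orders the action values of all policies correctly.

In both undecidability results the feature dimension is fixed, and neither the convergent instances nor the others are recursively enumerable. On globally convergent instances, no computable function bounds the time needed to reach a constant sub-optimality gap.

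## 1 Introduction

With a tabular softmax policy, Softmax PG and NPG find an optimal policy from every initialization [1, 2]. With linear function approximation they can fail. This raises a basic question: on which problems do they succeed?

Mei et al. [3] showed that approximation error does not answer this question, and proposed conditions based on how the features order the actions. On bandits, their NPG update converges globally if and only if the projected reward has the same unique maximizer as the true reward. For Softmax PG, they and Lin et al. [4] gave sufficient conditions. All of these conditions can be tested in polynomial time.

Two problems from [3] motivate this paper. **First**, find a necessary and sufficient condition for Softmax PG. **Second**, extend the results to MDPs. We show that both problems meet the same obstruction:

> *No condition that an algorithm can check characterizes the global convergence of PG methods with linear features and a given constant learning rate.*

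Our contributions are as follows.

- **(i)** For Softmax PG on bandits, global convergence is undecidable once the learning rate may exceed the classical bound $2/\beta$ by any fixed factor greater than one (Theorem 1). Within that bound it is coNP-hard (Proposition 1).
- **(ii)** For NPG, one additional time step turns the polynomial-time criterion of [3] into an undecidable problem, at every learning rate (Theorem 2).
- **(iii)** No recursively enumerable list of checkable sufficient conditions covers all convergent instances, and convergence times have no computable bound (Corollary 1).

The instances have a gap. Either the method converges to the optimum from every initialization, or it stays a constant distance from the optimum on an open set of initializations.

## 2 Settings

A bandit has rewards $r\in\mathbb Q^K$ and a feature matrix $X\in\mathbb Q^{K\times d}$ with rows $x_a^\top$. Actions may share features or rewards. The policy, the objective and its smoothness constant are

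$$\pi_\theta=\operatorname{softmax}(X\theta),\qquad J(\theta)=\pi_\theta^\top r,\qquad \beta=\sup_\theta\|\nabla^2J(\theta)\|_{\rm op}.$$

In a finite-horizon MDP, $X$ has one row per state-action pair, the softmax is taken in each state, and $J$ is the expected return. We study two exact updates with a constant learning rate $\eta>0$.

**Algorithm 1 (Softmax PG).** $\theta_{t+1}=\theta_t+\eta\nabla J(\theta_t)$.

**Algorithm 2 (NPG).** $\theta_{t+1}=\theta_t+\eta(X^\top X)^{-1}X^\top Q^{\pi_{\theta_t}}$.

On a bandit $Q^{\pi_\theta}=r$, and these are the two algorithms of [3]. An algorithm *converges globally* if $J(\theta_t)$ tends to the optimal value for every $\theta_1$.

We write $\sigma(z)=1/(1+e^{-z})$ and use $|\cdot|$ for the Euclidean norm. The symbol $\pi$ without a subscript is the number $3.14\ldots$. A Turing machine $\mathsf M$ is *total* if it halts on every integer input. Totality is $\Pi^0_2$-complete, so neither it nor its negation is recursively enumerable.

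**What is known for PG methods.** The bandit objective can have exponentially many local maxima [5], and Softmax PG can need exponential time on tabular MDPs [6]. Guarantees for log-linear NPG on MDPs contain an approximation error term [1, 7]. For Softmax PG on bandits, [4] proves global convergence under order preservation together with sign conditions on inner products of feature differences. These works do not determine whether an exact characterization can exist.

**What is known for other dynamics.** Online gradient descent can encode PSPACE-hard problems [8]. Gradient descent can trace a Turing machine on a specially designed loss [9], and reachability is undecidable for replicator dynamics in games [10]. These results concern designated initial conditions.

Stability from all initial conditions is undecidable for saturated linear systems [11]. Lyapunov stability and global asymptotic stability were recently shown to be undecidable for polynomial vector fields [12, 13]. Those constructions may use non-gradient dynamics. For Algorithm 1 we must control every initialization using only the gradient of a bounded expected reward.

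## 3 The Limitations of Checkable Conditions

All proofs are in the appendices.

### 3.1 Bandit Objectives Form an Algebra

Call $\theta\mapsto\pi_\theta^\top r$, for rational $X$ and $r$, a *softmax function*. A *softmax field* is a vector field whose components are softmax functions.

**Lemma 1 (Closure).** *The following hold effectively.*

1. *Softmax functions are closed under rational linear combinations, products, partial derivatives and rational linear substitutions. Finitely many of them can be written with one feature matrix.*
2. *The functions $\sigma$, $\tanh$, $\operatorname{sech}$ and $\sqrt{\pi_\theta(a)\pi_\theta(a')}$ are softmax functions.*
3. *Every derivative of a softmax function has a computable uniform bound.*
4. *For $\theta^\circ$ in a dense enumerable set, one can repeat actions so that the copies of each action $a$ have total probability $\pi_{\theta^\circ+\theta}(a)$ at parameter $\theta$.*

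We can therefore specify a bandit by a formula for its objective.

### 3.2 Global Convergence Is coNP-hard at Small Learning Rates

**Proposition 1.** *From a graph and an integer $k\ge3$, one can construct in polynomial time a bandit with the following property. For every $0<\eta\le2/\beta$, Algorithm 1 converges globally if and only if the graph has no clique of size $k$.*

Unless P = NP, the polynomial-time conditions of [3, 4] cannot be refined into a polynomial-time characterization. The remaining question is whether a slower test could work.

### 3.3 One Flow Can Test a Machine from Every Starting Point

We first drop the requirement that the dynamics be a gradient. For a field $V$ and a locally Lipschitz curve $y(\tau)$, define the *defect* $\Omega=|\dot y-V(y)|$.

**Lemma 2 (Checker).** *From a machine $\mathsf M$ one can compute a softmax field $V$ on $\mathbb R^n$ that does not depend on the last coordinate $z$. The dimension $n$ and the feature matrix of $V$ are independent of $\mathsf M$, and the following hold.*

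*(a) If $\mathsf M$ is total, every curve with $\int_0^\infty\Omega<\infty$ has $z(\tau)\to+\infty$.*

*(b) From an integer $N$ one can compute an open ball $\mathcal B_N\subset\mathbb R^{n-1}$ and $\delta_N>0$ with the following property. If $\mathsf M$ does not halt on $N$, $y(0)\in\mathcal B_N\times\mathbb R$, and $\int_0^\tau e^{\tau'}\Omega(\tau')\,d\tau'\le\delta_N$, then $z(\tau)\le z(0)+1-\tau/2$.*

The flow searches for a solution of a Diophantine equation that expresses halting. An expanding spiral repeatedly erases the search and restarts it with a longer time budget. The restarts remove the effect of a bad initialization.

## 4 Undecidability of Global Convergence for PG Methods

### 4.1 Softmax PG Convergence Is Undecidable on Bandits

**Intuition.** Gradient flow cannot follow the checker, because $V$ is not a gradient. Just above $\eta=2/\beta$, however, one parameter can settle on a cycle of period four. We use this cycle to apply a weak rotating force to a block of auxiliary parameters. They respond one step late, and the delay exerts a net force on the remaining parameters. The next lemma lets us make this force proportional to any softmax field. Here $\langle\psi,\psi'\rangle=\sum_j\bar\psi_j\psi'_j$.

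**Lemma 3 (Phase representation).** *From a softmax field $V$ on $\mathbb R^n$ with $K_V$ actions, one can compute an integer $D\ge1$ and a map $\Psi:\mathbb R^n\to\mathbb C^{K_V^2}$, with softmax real and imaginary parts, such that*

$$|\Psi|=1,\qquad\langle\Psi,\partial_j\Psi\rangle=-i\rho V_j,\qquad\text{where }\rho(y)=D\prod_{l=1}^n\operatorname{sech}y_l .$$

Obtaining drift from oscillation is the idea behind geometric phases [14] and Lie bracket averaging [15]. Lemma 3 is an explicit softmax version of the representation of connections in [16].

**Main Softmax PG result.**

**Theorem 1.** *Fix rationals $\eta_0>0$ and $\delta\in(0,1)$. There are $\kappa>0$ and an algorithm that maps each machine $\mathsf M$ to a bandit with rewards in $[0,1]$, optimal value $1$, and a full-rank feature matrix whose dimension $d$ is an absolute constant. For every $\eta$ with $|\eta/\eta_0-1|\le\kappa$, we have $\eta\beta\le2+\delta$, and Algorithm 1 behaves as follows.*

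1. *If $\mathsf M$ is total, then $J(\theta_t)\to1$ for every $\theta_1$.*
2. *Otherwise, there is a nonempty open set of $\theta_1$ for which $J(\theta_t)\le1/4$ for all $t$.*
3. *If $\mathsf M$ does not halt on input $0$, this open set contains $\theta_1=0$.*

**Proof idea.** The objective couples the cycle to the checker with a strength $\varepsilon$ that is itself learned. **First**, we arrange that every trajectory either converges to the optimum or satisfies $\sum_t\varepsilon_t^3<\infty$. **Second**, on trajectories of the latter kind that enter the cycle, Lemma 3 makes the parameters follow the checker with summable defect. **Third**, $\varepsilon_t$ eventually increases if the cycle is never entered, or if $z\to+\infty$. For a total machine this excludes every failing trajectory. For a machine that is not total, we give an open set on which $\varepsilon_t$ keeps decreasing and the optimal actions stay unlikely.

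### 4.2 NPG Convergence Is Undecidable on Two-Step MDPs

**Intuition.** On a bandit, Algorithm 2 moves in a fixed direction. With two steps, the regression targets at the first step depend on the policy at the second. This dependence is enough to produce a multiple of any softmax field.

**Main NPG result.**

**Theorem 2.** *There is an algorithm that maps each machine $\mathsf M$ to a two-step MDP with deterministic transitions, rational rewards in $[0,1]$, rational full-rank features and optimal value $9/10$. The feature dimension and the number of states are absolute constants. There is a vector $w^*$ such that, for every policy $\pi'$, state $\mathsf s$ and actions $a,a'$,*

$$Q^{\pi'}(\mathsf s,a)>Q^{\pi'}(\mathsf s,a')\iff x_{\mathsf s,a}^\top w^*>x_{\mathsf s,a'}^\top w^* .$$

*For every $\eta>0$, Algorithm 2 behaves as follows.*

1. *If $\mathsf M$ is total, then $J(\theta_t)\to9/10$ for every $\theta_1$.*
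2. *Otherwise, there is a nonempty open set of $\theta_1$ for which $J(\theta_t)\le1/4$ for all $t$.*
3. *If $\mathsf M$ does not halt on input $0$ and $\eta\le1$, this open set contains $\theta_1=0$.*

**Proof idea.** An idle action slows the iteration enough to make the discretization errors summable, for any $\eta$. The output $z$ of the checker then decides whether the optimal action overtakes the idle one.

### 4.3 No List of Conditions Is Complete

**Corollary 1.** *The following hold both for Algorithm 1 on bandits with $\eta\beta\le2+\delta$ and for Algorithm 2 on two-step MDPs. An instance includes a rational learning rate.*

1. *Global convergence is $\Pi^0_2$-hard, and so is convergence from almost every initialization. Neither these properties nor their negations are recursively enumerable.*
2. *Convergence to the optimum from the uniform policy, $\theta_1=0$, is undecidable.*
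3. *No computable function of a globally convergent instance bounds the first time at which the sub-optimality gap, starting from $\theta_1=0$, is below $1/2$.*

By part 1, every sound and recursively axiomatized proof system fails to prove global convergence on some instance where it holds.

## 5 Discussions

**The learning rate in Theorem 1.** The construction needs $\eta\beta>2$, although by an arbitrarily small amount. Step sizes at about this threshold are typical of neural network training [17]. The exact-gradient proofs in [3, 4] use $\eta\beta<2$. In that range we prove only coNP-hardness, and decidability remains open. Theorem 2 has no such restriction.

**Other forms of NPG.** Appendix C extends Theorem 2, with three steps, to the regression with on-policy weights used by Q-NPG [1, 7]. We do not treat the variant that regresses advantages on centered features.

**Worst-case instances.** Our features are highly structured, and the bandits of Theorem 1 are not claimed to preserve the reward order. Exact criteria may still exist for restricted families of features.

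## 6 Conclusions and Future Work

The exact criterion for NPG on bandits has no computable counterpart for Softmax PG at general constant learning rates, or for NPG on MDPs. A convergence theory for log-linear policies must therefore restrict the instances or accept conditions that are only sufficient. Two questions remain: whether global convergence of Softmax PG is decidable when $\eta\beta<2$, and whether sampling noise can replace the cycle in Theorem 1.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[2] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[3] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023. arXiv:2504.02130.

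[4] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155.

[5] M. Chen, R. Gummadi, C. Harris, D. Schuurmans. Surrogate objectives for batch policy optimization in one-step decision making. NeurIPS, 2019.

[6] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

[7] R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. ICLR, 2023.

[8] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. arXiv:1807.01280.

[9] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.

[10] G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.

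[11] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. JCSS, 2001.

[12] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

[13] I. Shevchenko, J. Liu, X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

[14] M. Berry. Quantal phase factors accompanying adiabatic changes. Proc. R. Soc. A, 1984.

[15] H.-B. Dürr, M. Stanković, C. Ebenbauer, K. Johansson. Lie bracket approximation of extremum seeking systems. Automatica, 2013.

[16] M. S. Narasimhan, S. Ramanan. Existence of universal connections. Amer. J. Math., 1961.

[17] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.

[18] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

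[19] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[20] D. Richardson. Some undecidable problems involving elementary functions of a real variable. J. Symbolic Logic, 1968.

[21] M. Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. Proc. AMS, 2003.

[22] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoret. Comput. Sci., 1995.

## Appendix A. Proofs for Main Results

We need two more lemmas, which are proved in Appendix B. Let $\mathbf e_z$ be the unit vector of the coordinate $z$.

**Lemma 4 (Discrete checker).** *Let $V$ be the field of Lemma 2, and suppose that*

$$y_{t+1}=y_t+h_tV(y_t)+k_t\mathbf e_z+\mathrm{err}_t,\qquad 0<h_t\le\bar h,\quad k_t\ge0. \tag{1}$$

*Put $\tau_t=\sum_{j<t}h_j$. Then $\sum_th_te^{-\tau_t}\le e^{\bar h}$, and the following hold.*

*(a) If $\mathsf M$ is total, $\tau_t\to\infty$ and $\sum_t(h_t^2+|\mathrm{err}_t|)<\infty$, then $z_t\to+\infty$.*

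*(b) Suppose that $\mathsf M$ does not halt on $N$, $y_1\in\mathcal B_N\times\mathbb R$ and $\sum_{j<t}k_j\le1$. If $\sum_{j<t}e^{\tau_j}(h_j^2+|\mathrm{err}_j|)$ is below a positive constant computable from $V,N,\bar h$, then $z_t\le z_1+2-\tau_t/2$.*

**Lemma 5 (Cycle).** *For $\delta\in(0,1)$ there are points $p^{(j)}$ indexed by $j\in\mathbb Z/4$, numbers $\iota>0$ and $0<\kappa_0\le\delta/100$, and softmax functions $W,f,\operatorname{Re}c,\operatorname{Im}c$ on $\mathbb R$ such that:*

1. *$|W''|\le2+\delta/3$, $|f|\le9$ and $|c|\le2$ everywhere.*
2. *If $|p-p^{(j)}|\le\iota$ and $|\alpha-1|\le\kappa_0$, then $|p+\alpha W'(p)-p^{(j+1)}|\le\iota/4$ and $|c(p)-i^j|\le1/100$.*
3. *$f\le-7$ within $\iota/2$ of any $p^{(j)}$, and $f\ge7$ at distance at least $\iota$ from all of them.*

### Proof of Proposition 1

Let $A$ be the adjacency matrix of a graph on $n$ vertices. For $y\in\mathbb R^n$ put $\pi_y=\operatorname{softmax}(y)$ and

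$$F(y)=\pi_y^\top A\pi_y-\frac{k-2}{k-1},\qquad J(y,z)=\sigma(z)^2+(1-\sigma(z))^2F(y).$$

This is a bandit with $4n^2$ actions, each consisting of two vertices and two bits. Its optimal value is $1$, and $F\le1/2$. By [18], the maximum of the quadratic form $A$ on the simplex is $1-1/\omega$, where $\omega$ is the clique number. Also,

$$\partial_zJ=2\sigma'(z)(1-\sigma(z))\,(e^z-F(y)).$$

If there is no $k$-clique, then $F\le0$. Hence $z_{t+1}-z_t\ge2\eta\sigma'(z_t)\sigma(z_t)$, so $z_t\to\infty$ and $J\to1$.

Otherwise, the open set $\{e^z<F(y)\}$ is nonempty. Letting $z\to-\infty$ shows that $F$ is $\beta$-smooth. The update of $y$ is a gradient step on $F$ of size at most $2/\beta$, so $F(y_t)$ never decreases. In the open set $z_t$ decreases, so the set is invariant. On it $\sigma(z)<1/3$ and $J\le1/2$. ∎

### Proof of Theorem 1

**First part: construction.** Take $V$ from Lemma 2, $\Psi$ and $\rho$ from Lemma 3, and $W,f,c$ from Lemma 5. Let $A$ be an integer bound on $\sum_j\sup|V_j|$, and put $m=2A+3$.

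The variables are $p,s,g\in\mathbb R$, $y\in\mathbb R^n$ and $q\in\mathbb C^{K_V^2}$, which we view as a real vector. Let $\hat q$ be obtained by applying $\tanh$ to each real coordinate of $q$. For a small rational $\nu\in(0,1)$, put

$$\varepsilon=\nu\sigma(s),\qquad E=\sigma(4s+6g),$$

$$H_0=W(p)-\tfrac12|\hat q|^2+\varepsilon\operatorname{Re}\langle\hat q,c(p)\Psi(y)\rangle+\varepsilon^2\big(f(p)+15\sigma(mz)+\sigma(g)\big).$$

Since $|(\tfrac12\tanh^2)''|\le1$, we can choose $\nu$ so that

$$\|\nabla^2H_0\|_{\rm op}\le2+\delta/2,\qquad|\partial_sH_0|\le\sigma(s).$$

By Lemma 1, $H_0$ is the objective of a bandit with rewards in $[-R_0,R_0]$ for some integer $R_0\ge1$. Put $R=19R_0$ and

$$H=(1-E)H_0+ER .$$

This is again a bandit objective: give each action a twin with reward $R$ and additional logit $4s+6g$.

Regard $H$ as a function of $(p,q,y,s/\lambda,g/\lambda)$ for a small rational $\lambda\in(0,1)$. In these coordinates the first two derivatives of $E$ are $O(\lambda)$. We can therefore choose $\lambda$ so that $H$ is $(2+2\delta/3)$-smooth.

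Finally, set $J(\theta)=(H(\ell\theta)+R_0)/(20R_0)$. Choose the rational $\ell$ so that $|\eta_0\ell^2/(20R_0)-1|\le\kappa_0/3$, and put $\kappa=\kappa_0/3$. Then $\alpha=\eta\ell^2/(20R_0)$ satisfies $|\alpha-1|\le\kappa_0$, and

$$\eta\beta\le\alpha(2+2\delta/3)\le2+\delta .$$

The twins have reward $1$ and the other rewards lie in $[0,1/10]$, so $E\le J\le E+1/10$. Multiplying the numerator and denominator of $J$ by $\prod_j(1+e^{\theta(j)})$ ensures full column rank. Algorithm 1 becomes

$$\Delta(p,q,y)=\alpha\nabla_{p,q,y}H,\qquad\Delta(s,g)=\alpha\lambda^2\nabla_{s,g}H,$$

where $\Delta$ denotes the change in one step. In particular,

$$\Delta s=\alpha\lambda^2(1-E)\big[\partial_sH_0+4E(R-H_0)\big],\tag{2}$$

$$\Delta g=\alpha\lambda^2(1-E)\big[\varepsilon^2\sigma'(g)+6E(R-H_0)\big]>0.\tag{3}$$

**Second part: one-step estimates.** The constants in this part are computable and are uniform in the iterate and in $\alpha$. Suppose that $s_t+2g_t<0$. Then $E_t\le\sigma(s_t)=O(\varepsilon_t)$, so

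$$\Delta s,\ \Delta y=O(\varepsilon_t),\qquad\Delta p=\alpha W'(p_t)+O(\varepsilon_t).\tag{4}$$

Write $c_t=c(p_t)$ and define

$$b_1=-i,\qquad b_{t+1}=(1-\alpha)b_t+\alpha c_t,\qquad\chi_t=q_t-\varepsilon_tb_t\Psi(y_t).$$

By induction, $|b_t|\le3$. For small $|q_t|$, the update of $q$ is

$$q_{t+1}=(1-\alpha)q_t+\alpha\varepsilon_tc_t\Psi(y_t)+O(|q_t|^3+\varepsilon_t|q_t|+\varepsilon_t^2).$$

By (4), $\varepsilon_{t+1}\Psi(y_{t+1})=\varepsilon_t\Psi(y_t)+O(\varepsilon_t^2)$. Also $|q_t|\le|\chi_t|+3\varepsilon_t$. When $|q_t|$ and $\varepsilon_t$ are small, it follows that $|\chi_{t+1}|\le|\chi_t|/4+C_1\varepsilon_t^2$ for a constant $C_1>0$, and that $\varepsilon_{t+1}^2\ge\varepsilon_t^2/2$. Hence

$$\frac{|\chi_{t+1}|}{\varepsilon_{t+1}^2}\le\frac12\,\frac{|\chi_t|}{\varepsilon_t^2}+2C_1.\tag{5}$$

Call $t$ *regular* if $s_t+2g_t<0$, $\varepsilon_t\le\bar\varepsilon$ and $|\chi_t|\le5C_1\varepsilon_t^2$, where $\bar\varepsilon$ is a sufficiently small constant. At a regular time, $\hat q_t=\varepsilon_tb_t\Psi(y_t)+O(\varepsilon_t^2)$. Lemma 3 gives

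$$\operatorname{Re}\langle b_t\Psi,c_t\partial_j\Psi\rangle=\omega_t\rho V_j,\qquad\text{where }\omega_t=\operatorname{Im}(\bar b_tc_t).$$

The update of $y$ therefore has the form (1), with

$$h_t=\alpha\omega_t\rho(y_t)\varepsilon_t^2,\qquad k_t=15\alpha m\sigma'(mz_t)\varepsilon_t^2,\qquad\mathrm{err}_t=O(\varepsilon_t^3).\tag{6}$$

At a regular time we also have

$$\partial_sH_0=\varepsilon_t^2\big[\operatorname{Re}(\bar b_tc_t)+2f(p_t)+30\sigma(mz_t)+2\sigma(g_t)+O(\varepsilon_t)\big],\qquad|\bar b_tc_t|\le6.\tag{7}$$

Suppose that $t$ is regular and $|p_t-p^{(j)}|\le\iota$. By (4) and Lemma 5, $|p_{t+1}-p^{(j+1)}|\le\iota/2$. Moreover $|b_{t+1}-c_t|\le5|1-\alpha|\le1/20$. Thus $\bar b_{t+1}c_{t+1}$ is within $1/10$ of $i$, and

$$\omega_{t+1}\in[0.9,\,1.1].\tag{8}$$

**Third part: $\mathsf M$ is total.** Fix any initialization. Constants may now depend on it.

Suppose that $s_t+2g_t\ge0$ at some time. Then $E_t\ge\sigma(s_t)$, and (2) gives $\Delta s\ge3\alpha\lambda^2E_t(1-E_t)$. Both $s$ and $g$ increase, so the inequality persists. The increasing sequence $4s_t+6g_t$ cannot have a finite limit. Hence $E_t\to1$ and $J(\theta_t)\to1$.

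It remains to rule out that $s_t+2g_t<0$ for all $t$. Assume that this holds. Then $1-E_t\ge\sigma(2g_1)$. Since $e^g\sigma'(g)=\sigma(g)^2$, equation (3) gives

$$e^{g_{t+1}}-e^{g_t}\ge\alpha\lambda^2\sigma(2g_1)\sigma(g_1)^2\varepsilon_t^2 .$$

Put $S_t=\sum_{j<t}\varepsilon_j^2$. We obtain $\varepsilon_t\le e^{-2g_t}\le C(1+S_t)^{-2}$, and therefore

$$\sum_t\varepsilon_t^3\le C\sum_t\frac{S_{t+1}-S_t}{(1+S_t)^2}<\infty.\tag{9}$$

In particular $\varepsilon_t\to0$, $E_t\to0$ and $s_t\to-\infty$.

For large $t$ we have $\alpha(1-E_t)\in[0.9,1.1]$. Each real coordinate $q'$ of $q$ then satisfies

$$|q'_{t+1}|\le|q'_t|-\operatorname{sech}^2(q'_t)\big(0.9\tanh|q'_t|-3\varepsilon_t\big).$$

Outside any fixed neighborhood of $0$, $|q'_t|$ eventually decreases at each step by an amount that is bounded below on bounded sets. It never increases by more than $3\varepsilon_t$. Hence $q_t\to0$, and (5) shows that all large times are regular.

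By (2) and (7), $\Delta s\ge-C\varepsilon_t^2$ for large $t$. Since $s_t\to-\infty$, this gives $\sum_t\varepsilon_t^2=\infty$. We now show that the bracket in (7) is eventually positive. Then $s_t$ eventually increases, which is a contradiction.

*Case 1: for all large $t$, $p_t$ is at distance at least $\iota$ from every $p^{(j)}$.* The bracket is at least $-6+14-o(1)$.

*Case 2: otherwise.* Then $p_t$ eventually follows the cycle and (8) holds, so $h_t>0$. By (6) and (9), $\sum_t(h_t^2+|\mathrm{err}_t|)<\infty$.

If $\sum_th_t=\infty$, Lemma 4(a) gives $z_t\to+\infty$. If $\sum_th_t<\infty$, the other coordinates of $y_t$ converge, and $z_t$ has a limit in $(-\infty,+\infty]$. A finite limit would keep $\rho(y_t)$ bounded away from zero, and then (6) would force $\sum_th_t=\infty$. So again $z_t\to+\infty$. The bracket is at least $-6-18+30-o(1)$.

This proves statement 1.

**Fourth part: $\mathsf M$ does not halt on $N$.** Consider the open set of initializations defined by

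$$|p_1-p^{(0)}|<\iota/2,\quad y_1\in\mathcal B_N\times(-\infty,-C_2),\quad0<g_1<1,\quad s_1<-C_2,\quad|\chi_1|<C_1\varepsilon_1^2.$$

Here $C_2\ge6$ is a large constant, and the other constants in this part do not depend on it. We prove by induction that every $t$ is regular and satisfies

$$|p_t-p^{(t-1)}|\le\iota/2,\qquad s_t+6g_t<0,\qquad z_t\le z_1+2-\tau_t/2.\tag{10}$$

This is true at $t=1$, where also $\omega_1\in[0.9,1.1]$. Assume it up to time $t$, and let $j\le t$.

*The amplitude decreases.* By (10), $E_j\le e^{3s_j}=O(\varepsilon_j^3)$ and $30\sigma(mz_j)\le2$. The bracket in (7) is at most $6-14+2+2+O(\varepsilon_j)$. So (2) and (3) give

$$\Delta s\le-3\alpha\lambda^2\varepsilon_j^2,\qquad0<\Delta g\le\tfrac12\alpha\lambda^2\varepsilon_j^2.$$

Thus $s$ and $s+6g$ decrease, $g$ stays positive, and $\varepsilon_j\le2\varepsilon_1e^{-2\lambda^2S_j}$. Together with (4), (5) and Lemma 5, this proves regularity and the first two claims of (10) at time $t+1$.

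*The errors are small.* We have $\rho(y_j)\le2De^{z_j}\le2De^{-\tau_j/2}$. By (6), $h_j\le C\varepsilon_j^2e^{-\tau_j/2}\le1$. Hence $e^{\tau_{j+1}/2}-e^{\tau_j/2}\le C\varepsilon_j^2$, and so $e^{\tau_j}\le(1+CS_j)^2$. It follows that

$$\sum_{j\le t}e^{\tau_j}(h_j^2+|\mathrm{err}_j|)\le C\varepsilon_1\sum_{j\le t}(S_{j+1}-S_j)(1+S_j)^2e^{-2\lambda^2S_j}=O(\varepsilon_1).$$

*The terms $k_j$ are small.* The coordinates of $y_j$ other than $z_j$ have $\ell_1$ norm at most $C+A\tau_j$. Thus $1/\rho(y_j)\le Ce^{A\tau_j-z_j}$. By (6), (10) and $m-1=2A+2$,

$$k_j\le Ch_je^{(m-1)z_j+A\tau_j}\le Ce^{(m-1)(z_1+2)}h_je^{-\tau_j}.$$

For large $C_2$, independently of $t$, the $k_j$ sum to at most $1$ and Lemma 4(b) applies. It gives the last claim of (10) at time $t+1$, completing the induction.

Consequently $J(\theta_t)\le1/10+e^{-3C_2}\le1/4$ for all $t$, which is statement 2.

The inequalities that define the open set are computable from $\mathsf M$ and $N$, without knowing whether $\mathsf M$ halts, and they do not involve $\alpha$. Take $N=0$, find a point $\theta^\circ$ of Lemma 1(4) in this set, and move it to the origin by repeating actions. This gives statement 3 and preserves the other claims. ∎

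### Proof of Theorem 2

**First part: the desired iteration.** Write the checker as $V(y)=\sum_a\pi_y(a)V^{(a)}$, with features $x_a$ whose $z$-coordinate is zero. By averaging, assume that equal features have equal $V^{(a)}$. Let $A$ be an integer bound on all $|x_a^\top V|$, and put $m=4A+6$. For $\theta=(y,s)$, define actions as follows.

| Action | Logit | Vector $v_a$ |
|---|---|---|
| work action $a$ | $x_a^\top y$ | $(V^{(a)},\,A+2)$ |
| idle | $s$ | $0$ |
| quit | $s+mz$ | $(\mathbf e_z,\,0)$ |

For any $\tilde\eta>0$, consider

$$\theta_{t+1}=\theta_t+\tilde\eta\sum_a\pi_{\theta_t}(a)v_a.\tag{11}$$

Then (1) holds with $h_t=\tilde\eta\,\pi_{\theta_t}(\text{work})$, $k_t=\tilde\eta\,\pi_{\theta_t}(\text{quit})$ and $\mathrm{err}_t=0$. Moreover $s_t=s_1+(A+2)\tau_t$. The sum $Z_t=\sum_{\text{work }a}e^{x_a^\top y_t}$ satisfies $|\log(Z_t/Z_1)|\le A\tau_t$. Therefore

$$h_t\le\tilde\eta Z_1e^{-s_1-2\tau_t},\qquad k_t\le h_tZ_1^{-1}e^{s_1+(2A+2)\tau_t+mz_t}.\tag{12}$$

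In particular, $\sum_te^{\tau_t}h_t^2\le\tilde\eta e^{\tilde\eta}Z_1e^{-s_1}$, and $\pi_{\theta_t}(\text{work})\to0$.

Suppose that $\mathsf M$ is total. If $\tau_t\to\infty$, Lemma 4(a) gives $z_t\to+\infty$. If $\tau_t$ is bounded, then so are $s_t$ and $\log Z_t$, and $\pi_{\theta_t}(\text{work})\to0$ again forces $z_t\to+\infty$. In both cases $\pi_{\theta_t}(\text{quit})\to1$.

Suppose that $\mathsf M$ does not halt on $N$. Take $y_1\in\mathcal B_N\times\mathbb R$. Choose $s_1$ in a unit open interval far enough to the right that the error condition of Lemma 4(b) holds. If $z_j\le z_1+2-\tau_j/2$ for $j\le t$, then (12) gives

$$\sum_{j\le t}k_j\le e^{\tilde\eta}Z_1^{-1}e^{s_1+m(z_1+2)}.$$

This is at most $1$ for all sufficiently negative $z_1$. By induction with Lemma 4(b), $z_t\le z_1+2$ for all $t$. So on an open set we have $\pi_{\theta_t}(\text{quit})\le e^{mz_t}\le1/20$ for all $t$.

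One computable open set works for all $\tilde\eta\le1$. Using Lemma 1(4), repeat actions so that this set, for $N=0$, contains the origin. From now on $x_a\in\mathbb Q^d$, with $d=n+1$, denotes the full feature vector of action $a$.

**Second part: realizing (11) by NPG.** Only the quit actions have a positive $z$-feature. A small rational perturbation $w^*$ of $(\mathbf e_z,0)$ therefore gives distinct scores to distinct feature vectors and ranks quit first. Choose rationals $r_a^\circ$ with the same order and ties as $x_a^\top w^*$. Take $r_a^\circ=9/10$ for quit, and $r_a^\circ\in(0,1/10)$ otherwise.

For each $j\in[d]$ and each sign $\pm$, create two states.

- The first-step state has one action, with feature $\pm L\mathbf e_j$ and reward $0$. It leads to the second-step state.
- In the second-step state, action $a$ has feature $x_a$ and reward $r_a^\circ\pm\varphi_a(j)$.

The initial distribution is uniform on the first-step states. With $b=2d\sum_ar_a^\circ x_a$, summing over the two signs gives

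$$X^\top X=2L^2I+2d\sum_ax_ax_a^\top,\qquad X^\top Q^{\pi_\theta}=2L\sum_a\pi_\theta(a)\varphi_a+b.$$

Set $\varphi_a=(L^{-2}X^\top Xv_a-b)/(2L)$. Algorithm 2 is then exactly (11), with $\tilde\eta=\eta/L^2$.

Since $\varphi_a=O(1/L)$, a large integer $L$ keeps all rewards in $[0,1]$ and preserves their order. Copies of an action have equal $\varphi_a$. This proves the ordering claim, because second-step action values are rewards and first-step states have one action. Finally, $J(\theta)=\sum_a\pi_\theta(a)r_a^\circ$ and the optimal value is $9/10$. The three statements follow from the first part. ∎

### Proof of Corollary 1

Part 1 follows from statements 1 and 2 of each theorem, since a nonempty open set has positive measure.

For part 2, use machines that ignore their input, and take $\eta=1$. The instance converges globally if the machine halts. Otherwise $J(\theta_t)\le1/4$ for all $t$ from $\theta_1=0$.

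For part 3, a computable bound would let us decide halting by evaluating finitely many $J(\theta_t)$ to accuracy $1/20$. ∎

## Appendix B. Supporting Results

### Proof of Lemma 1

Given two feature matrices, take pairs $(a,a')$ as actions and add their features. The resulting policy is the product of the two policies. This gives common representations, sums and products. Linear substitutions act directly on the features.

The derivative $\partial_j(\pi_\theta^\top r)$ is the covariance of $x_a(j)$ and $r(a)$ under $\pi_\theta$, so it is a softmax function. Every softmax function is bounded by its largest absolute reward. This proves parts 1 and 3.

For part 2, $\sigma$ and $\tanh$ are two-action objectives. Put $\phi_a=e^{x_a^\top\theta/2}$ and $Z=\sum_a\phi_a^2$. Then

$$\sqrt{\pi_\theta(a)\pi_\theta(a')}=\frac{\phi_a^2\phi_{a'}+\phi_{a'}^2\phi_a}{Z(\phi_a+\phi_{a'})}.$$

Each exponential in the numerator occurs in the denominator, so this is a softmax function. The features $\pm1$ give $\tfrac12\operatorname{sech}$.

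For part 4, let $D'$ be a common denominator of the features, and take $\theta^\circ\in D'(\log\mathbb Q_{>0})^d$. The numbers $e^{x_a^\top\theta^\circ}$ are rational. Repeat the actions in proportion to them. ∎

### A search flow

The next lemma adapts the encodings of Richardson [20] and Laczkovich [21].

**Lemma 6 (Search).** *Given $\mathsf M$ and a rational $\delta_0>0$, one can compute a vector field $U(v,w)$ in the variable $w$, with a real parameter $v$, as follows. Its components are rational polynomials in the $\tanh$ and $\operatorname{sech}$ of the coordinates. Its dimension and a bound on its degree are absolute constants. In the maximum norm, $U$ is bounded by $\delta_0$ and is $\delta_0$-Lipschitz. The solution $\xi$ of $\dot\xi=U(v,\xi)$, $\xi(0)=0$, satisfies:*

*(a) If $\mathsf M$ is total, then $\sup_{\zeta\ge0}\xi_1(\zeta)=\infty$ for every $v$.*

*(b) If $\mathsf M$ does not halt on $N$ and $|\sinh v-\pi N|\le1/2$, then $\xi_1(\zeta)\le0$ for all $\zeta\ge0$.*

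*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [19], one can compute from $\mathsf M$ an integer polynomial $P(n_1,\dots,n_l)$ that has an integer zero with $n_1=N$ exactly when $\mathsf M$ halts on $N$. The number $l$ and a bound $D_0\ge1$ on the degree are independent of $\mathsf M$.

For $Y=(Y_0,\dots,Y_l)$, let $\tilde P(Y)=Y_0^{D_0}P(Y_1/Y_0,\dots,Y_l/Y_0)$ and

$$F(Y)=1-\tilde P(Y)^2-(Y_0-3)^2-\tfrac14(Y_1-\sinh v)^2-C_*(1+|Y|^2)^{D_0}\sum_j\sin^2Y_j .$$

Suppose that $F(Y)>0$. The nearest point $\pi\mathbf n$ of $\pi\mathbb Z^{l+1}$ satisfies

$$|Y-\pi\mathbf n|\le\tfrac\pi2C_*^{-1/2}(1+|Y|^2)^{-D_0/2}.$$

On the unit ball about $Y$ we have $|\nabla\tilde P|\le C(1+|Y|^2)^{D_0/2}$. A computable integer $C_*$ therefore ensures $|Y-\pi\mathbf n|\le1/2$ and $|\tilde P(Y)-\tilde P(\pi\mathbf n)|\le1$.

It follows that $n_0=1$, $|\pi n_1-\sinh v|<5/2$ and $\pi^{D_0}|P(n_1,\dots,n_l)|<2$. So $P(n_1,\dots,n_l)=0$. Under the hypothesis of (b) we would also have $n_1=N$, which is impossible. Thus $F\le0$ everywhere in case (b).

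In case (a), take an integer zero of $P$ with $|\pi n_1-\sinh v|\le\pi/2$, and put $n_0=1$. Then $F(\pi\mathbf n)\ge1-(\pi-3)^2-\pi^2/16>1/3$.

The curve $Y_j(t)=t\sin(t^{2j+1})$, $0\le j\le l$, visits every open set at arbitrarily large times. To see this, work in $[T,2T]$ with $T$ large. On any subinterval of length $2\pi T^{-2j}$, the coordinate $Y_j$ takes every value in $[-T,T]$. Since $|Y_j'|=O(T^{2j+1})$, it stays within $O(1/T)$ of a chosen value on a further subinterval of length $2\pi T^{-2j-2}$. Apply this for $j=0,\dots,l$ in turn.

Hence $G(t)=tF(Y(t))$, for $t\ge0$, is unbounded above in case (a) and nonpositive in case (b). The functions

$$G,\quad t,\quad\sin t^{2j+1},\quad\cos t^{2j+1}-1,\quad\sin Y_j,\quad\cos Y_j-1$$

vanish at $t=0$. Their derivatives are rational polynomials in these functions and $\sinh v$, of degree at most an absolute constant $D_1$.

Write these functions as $\sinh w_1,\sinh w_2,\dots$, with $G$ first. Multiply the resulting field for $w$ by $(\operatorname{sech}v\prod_j\operatorname{sech}w_j)^{D_1}$ and by a small positive rational. This gives $U$ with the required form and bounds. The multiplier is positive, continuous and bounded, so it only reparametrizes the entire forward orbit. ∎

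### Proof of Lemma 2

Alternating two dynamics by a clock is a standard device in analog computation [22]. Here the clock is an expanding spiral.

Put $\Gamma=10^5$, $\delta_0=1/(600\Gamma^2)$ and $B=100\Gamma^3$, and take $U$ from Lemma 6. For $y=(u_1,u_2,v,w,z)$, define the gates $\gamma_\pm=\sigma(\pm u_1)\sigma(\pm u_2)$. The field $V$ is

$$\begin{aligned}
\dot u_1&=\tanh u_1-3\tanh u_2,\qquad\dot u_2=3\tanh u_1+\tanh u_2,\qquad\dot v=0,\\
\dot w&=\gamma_+(1-2\tanh w_1)\,U(v,w)-\gamma_-\tanh w,\\
\dot z&=B\gamma_+\tanh w_1+(B+2)\operatorname{sech}u_1\operatorname{sech}u_2-1 .
\end{aligned}$$

Its components are rational combinations of a fixed finite list of softmax functions, so one feature matrix serves all machines.

For (b), shift time so that the curve starts at a large absolute constant $T_0$. Let $\mathcal B_N$ have radius $\delta_N$ and center

$$u=(T_0/2,-T_0/2),\qquad v=\operatorname{arsinh}(\pi N),\qquad w=0.$$

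Choose $\delta_N\le e^{-T_0}$ so that $|\sinh v-\pi N|\le1/2$ within $2\delta_N$ of this value of $v$. Extend the curve beyond the time in question as an exact solution.

In both (a) and (b), $v$ has a limit $v_*$. Let $\xi$ be the solution in Lemma 6 for $v_*$.

**First part: the spiral.** Put $\Lambda=\log\cosh u_1+\log\cosh u_2$. Then

$$\|u\|_1-2\le\Lambda\le\|u\|_1,\qquad\dot\Lambda=\tanh^2u_1+\tanh^2u_2+O(\Omega).$$

Suppose that $\int(\tanh^2u_1+\tanh^2u_2)$ is finite. Then $\Lambda$ converges, and its limit must be $0$. Eventually $\dot z\ge1/2-\Omega$, so the conclusion of (a) holds. This case cannot occur in (b), where $\Lambda$ starts large.

Otherwise $\Lambda\to\infty$, and eventually $\tanh^2u_1+\tanh^2u_2\in[0.99,2]$. Hence $\tau/2\le|u|\le3\tau$. This estimate and those below hold at large times in (a), and for all $\tau\ge T_0$ in (b).

For the unperturbed field and $|u|\ge6$,

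$$u_1\dot u_2-u_2\dot u_1\in\big[2\|u\|_1-6,\ 4\|u\|_1\big]\subset\big[\,|u|,\ 6|u|\,\big].$$

The polar angle $\vartheta$ of $u$ therefore satisfies, for $\tau<\tau'$,

$$\tfrac13\log(\tau'/\tau)-0.01\le\vartheta(\tau')-\vartheta(\tau)\le12\log(\tau'/\tau)+0.01.\tag{13}$$

Let $T_k$ be the first time at which $\vartheta$ reaches $k\pi-\pi/4$. In (b), $T_0$ remains the starting time, and $\vartheta(T_0)$ is within $0.01$ of $-\pi/4$. Call $[T_k,T_{k+1}]$ a *run phase* for even $k$ and a *reset phase* for odd $k$. The active gate is $\gamma_+$ in run phases and $\gamma_-$ in reset phases. By (13):

- We have $T_{k+1}\le\Gamma T_k$.
- The angle stays within $0.02$ of $[k\pi-\pi/4,\,k\pi+3\pi/4]$. The inactive gate is therefore at most $e^{-|u|/2}\le e^{-\tau/4}$.
- Crossing the quadrant $[k\pi,k\pi+\pi/2]$ takes time at least $T_k/8$. The active gate is at least $1/4$ there, so its integral over the phase is at least $T_k/32$.

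Put $\epsilon_k=\int_{T_k}^\infty(\Omega+e^{-\tau/4})\,d\tau$. Then $\epsilon_k\to0$, and in (b) we have $\epsilon_k\le5e^{-T_k/4}$.

**Second part: reset phases.** The term $-\gamma_-\tanh w$ points inward, so $\|w(\tau)\|_\infty\le3\delta_0\tau+C$. The equation $\dot w_j=-\gamma_-\tanh w_j$ is nonexpansive, and it multiplies $\sinh w_j$ by $\exp(-\int\gamma_-)$. For odd $k$ it follows that

$$\|w(T_{k+1})\|_\infty\le Ce^{(3\delta_0-1/32)T_k}+\epsilon_k\le Ce^{-T_k/50}+\epsilon_k.\tag{14}$$

In (b), the constant $C$ is absolute and independent of $T_0$.

**Third part: run phases.** For even $k$, put

$$\zeta(\tau)=\int_{T_k}^\tau\gamma_+(1-2\tanh w_1).$$

Let $\Phi$ be the flow of $(0,U)$ on the pairs $(v,w)$. The map $\Phi_\zeta$ is $e^{\delta_0|\zeta|}$-Lipschitz in the maximum norm. When we differentiate $\Phi_{-\zeta(\tau)}(v(\tau),w(\tau))$, the terms containing $\dot\zeta$ cancel. The remainder has norm at most $e^{\delta_0|\zeta|}(\Omega+e^{-\tau/4})$. Thus, as long as $|\zeta|\le\bar\zeta$ during the phase,

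$$\|w(\tau)-\xi(\zeta(\tau))\|_\infty\le e^{2\delta_0\bar\zeta}\big(\|w(T_k)\|_\infty+2\epsilon_k\big).\tag{15}$$

*Proof of (a).* Choose $\zeta_*>0$ with $\tanh\xi_1(\zeta_*)>3/4$. With $\bar\zeta=\zeta_*$, the right side of (15) tends to zero by (14). In late run phases we therefore have $\dot\zeta>0$ at $\zeta=0$ and $\dot\zeta<0$ at $\zeta=\zeta_*$. So $\zeta$ stays in $[0,\zeta_*]$, and

$$\int_{T_k}^\tau\gamma_+\tanh w_1=\frac12\Big(\int_{T_k}^\tau\gamma_+-\zeta(\tau)\Big).$$

This is at least $-\zeta_*/2$ throughout the phase, and at least $T_k/64-\zeta_*/2>0$ at its end. The integral of $\gamma_+$ over all late reset phases is finite. At a large time $\tau$, the last completed run phase began no earlier than $\tau/\Gamma^3$. Hence

$$z(\tau)\ge\frac{B\tau}{64\Gamma^3}-\tau-O(1)\to+\infty.$$

*Proof of (b).* Take $\bar\zeta=3\Gamma T_k$. By (14), or by the initial condition when $k=0$, the right side of (15) is at most

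$$Ce^{T_k/(100\Gamma)}e^{-T_k/(50\Gamma)}.$$

For large $T_0$ this is at most $1/(4B)$. Lemma 6(b) then gives $w_1\le1/(4B)$ whenever $\zeta\ge0$. This makes $\dot\zeta$ positive, so $\zeta\ge0$ throughout the phase. Thus $B\gamma_+\tanh w_1\le1/4$ in run phases.

In reset phases the same term is at most $Be^{-\tau/4}\le1/4$. Also $(B+2)\operatorname{sech}u_1\operatorname{sech}u_2=(B+2)e^{-\Lambda}\le1/4$. Therefore $\dot z\le-1/2+\Omega$ at all times, and integration proves (b). ∎

### Proof of Lemma 3

Write $V_j(y)\prod_{l\ne j}\operatorname{sech}y_l=D^{-1}\sum_a\pi_y(a)n_{aj}$ with integers $n_{aj}$. By Lemma 1, one action set serves for all $j$ and for $V$ itself. It depends only on the original feature matrix of $V$, and $K_V$ denotes its size. Define

$$\Psi_{aa'}(y)=\sqrt{\pi_y(a)\pi_y(a')}\ \prod_j(\operatorname{sech}y_j-i\tanh y_j)^{n_{aj}}.$$

The factor $\operatorname{sech}y_j-i\tanh y_j$ has modulus one, so its negative powers are powers of its conjugate. By Lemma 1, $\Psi$ has softmax real and imaginary parts. Clearly $|\Psi|=1$.

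The logarithmic derivative of the same factor is $-i\operatorname{sech}y_j$. Therefore

$$\langle\Psi,\partial_j\Psi\rangle=\tfrac12\partial_j|\Psi|^2-i\operatorname{sech}(y_j)\sum_a\pi_y(a)n_{aj}=-i\rho V_j.\qquad∎$$

### Proof of Lemma 4

We have $h_te^{-\tau_t}\le e^{\bar h}\int_{\tau_t}^{\tau_{t+1}}e^{-\tau}d\tau$, which gives the first claim.

Interpolate the points $y_t-\mathbf e_z\sum_{j<t}k_j$ linearly at the times $\tau_t$. The field $V$ is bounded, Lipschitz and independent of $z$. So the defect of this curve has integral $O(h_t^2+|\mathrm{err}_t|)$ over $[\tau_t,\tau_{t+1}]$. Apply Lemma 2 and add back $\sum_{j<t}k_j$. ∎

### Proof of Lemma 5

For a large integer $L$, take $(p^{(0)},p^{(1)},p^{(2)},p^{(3)})=(0,L,1,L+1)$. Let $\mathcal T$ equal $p^{(j+1)}$ within $2\iota$ of $p^{(j)}$, and interpolate linearly between these intervals. Its nonzero slopes are

$$\frac1{1-4\iota},\qquad-\frac L{L-1-4\iota},\qquad-\frac1{1-4\iota}.$$

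For large $L$ and small $\iota$, the function $\mathcal T(p)-p$ is $(2+\delta/4)$-Lipschitz. Extend it to a compactly supported function with the same Lipschitz constant. Mollify with an even kernel supported in $[-\iota,\iota]$, and let $W$ be an antiderivative. Then $p+W'(p)=p^{(j+1)}$ within $\iota$ of $p^{(j)}$.

Choose a smooth $f$ with values in $[-8,8]$ that equals $-8$ and $8$, respectively, on the two sets in part 3. Choose a smooth compactly supported $c$ with $|c|\le1$ that equals $i^j$ within $\iota$ of $p^{(j)}$.

All these functions are constant near $+\infty$ and near $-\infty$, so they are smooth functions of $\tanh p\in[-1,1]$. Approximate them in $C^2[-1,1]$ by polynomials with rational coefficients. The results are softmax functions, and by the chain rule they approximate the originals uniformly in $C^2(\mathbb R)$. Every required inequality has slack, so all of them hold for a close approximation and a small $\kappa_0$. ∎

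## Appendix C. Generalization to On-Policy Weights

Fix a rational discount $\gamma\in(0,1)$. Q-NPG [1, 7] weights the regression by the discounted occupancy of $\pi_\theta$, started from a distribution on state-action pairs. We take that distribution to be uniform.

Modify the MDP of Theorem 2 as follows. At the second-step state $(j,\pm)$, action $a$ has reward $r_a^\circ$ and leads to a third-step state $(j,\pm,a)$. There, action $a'$ has feature $x_{a'}$ and reward $r_{a'}^\circ\pm\varphi_{aa'}(j)$. Up to a common factor, the regression weights at the three steps are

$$1,\qquad1+\gamma\pi_\theta(a),\qquad1+\gamma\big(1+\gamma\pi_\theta(a)\big)\pi_\theta(a').$$

Summing over the signs, the normal equations for the update direction $\mathbf u$ become

$$\big(2L^2I+G(\pi_\theta)\big)\,\mathbf u=2L\gamma^2\sum_{a,a'}\pi_\theta(a)\pi_\theta(a')\varphi_{aa'}+b(\pi_\theta).$$

On the simplex, $G$ is affine and positive semidefinite, and $b$ has degree at most two. Neither depends on $L$ or $\varphi$.

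The expression $L^{-2}(2L^2I+G)\sum_a\pi_\theta(a)v_a-b$ has degree at most two in $\pi_\theta$, with coefficients bounded in $L$. Using $\sum_a\pi_\theta(a)=1$, write it as a symmetric quadratic form, and let $2L\gamma^2\varphi_{aa'}$ be its coefficients. Then $\varphi_{aa'}=O(1/L)$, copies of an action receive equal coefficients, and the update is exactly (11) with $\tilde\eta=\eta/L^2$.

For large $L$, the vector $w^*$ orders the optimal action values and those of every $\pi_\theta$. Also $J(\theta)=(\gamma+\gamma^2)\sum_a\pi_\theta(a)r_a^\circ$. The three statements of Theorem 2 therefore hold for Q-NPG, with all values multiplied by $\gamma+\gamma^2$. ∎
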